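# How much reduction can improve the Gilmore–Lawler bound on uniform random problems

Claude

*Autonomous unpublished manuscript*

We determine how far the Gilmore–Lawler bound for the quadratic assignment problem can be raised by reduction when the flows and distances are independent and uniform on $[0,1]$. For asymmetric matrices of order $n$, the best reduction gains $(1+o(1))\,n\ln n/(4\pi)$, in mean and in probability. We give a lower bound with the same asymptotic gain that takes $O(n^3)$ real operations. The two variance reduction bounds of Li, Pardalos, Ramakrishnan and Resende gain at most $O(n)$ in mean on these problems. For symmetric matrices, the expected gain of the best reduction is of order exactly $n$, and is at most $(1/3+o(1))n$.

**Keywords:** Quadratic assignment problem, lower bound, reduction, Adams–Johnson relaxation, optimal matching.

**AMS subject classifications:** 90B80, 90C27, 60D05.

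## 1. Introduction

Let $A=(a_{ik})$ be a flow matrix and $B=(b_{jl})$ a distance matrix, both $n\times n$ with zero diagonal. The quadratic assignment problem (QAP) asks for a permutation $p$ minimizing
$$\sum_{i\ne k}a_{ik}b_{p(i)p(k)}.$$
Its classical lower bound is the Gilmore–Lawler bound (GLB) [13,15]. A *reduction* redistributes the costs before this bound is computed.

Li, Pardalos, Ramakrishnan and Resende [16] asked which partition of $A$ and $B$ gives the best reduction. They proposed two bounds, LB1 and LB2, based on minimizing variances. On their asymmetric uniform random problems, the average improvement of LB2 over GLB fell from 6.6 percent at $n=5$ to 0.4 percent at $n=40$. We ask how much a better scheme could achieve on such problems.

We study continuous versions of their test classes IV and II.

- In the **asymmetric model**, all off-diagonal entries of $A$ and $B$ are independent and uniform on $[0,1]$.
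- In the **symmetric model**, this holds for the entries above the diagonals, and both matrices are symmetric.

Let AJ be the largest bound obtainable by any reduction, as defined in section 2. In the asymmetric model, we prove
$$E\left|\mathrm{AJ}-\mathrm{GLB}-\frac{n\ln n}{4\pi}\right|=o(n\ln n). \tag{1.1}$$
The same holds with AJ replaced by a new bound LB3, computable in $O(n^3)$ real operations. In the symmetric model, we prove that for an absolute constant $c>0$ and large $n$,
$$cn\le E(\mathrm{AJ}-\mathrm{GLB})\le(1/3+o(1))\,n. \tag{1.2}$$
Since $E\,\mathrm{GLB}\sim n^2/6$, the best relative improvement is asymptotically $3\ln n/(2\pi n)$ in the first model and at most $2/n$ in the second.

Section 2 reviews earlier work. Section 3 rewrites the bounds as matching problems and estimates GLB, LB1 and LB2. Section 4 presents LB3, and section 5 shows that no reduction gains asymptotically more in the asymmetric model. Section 6 treats the symmetric model.

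## 2. Previous work

Throughout, indices satisfy $i\ne k$ and $j\ne l$, and we put $m=n-1$ and $\lambda=\ln n$.

### 2.1. REDUCTION BOUNDS

We call any real array $\gamma$ with
$$\gamma_{ijkl}+\gamma_{klij}=a_{ik}b_{jl}+a_{ki}b_{lj}$$
a reduction. It may depend on the instance in any way. It gives the lower bound
$$\min_p\sum_i\ell_{ip(i)},\qquad \ell_{ij}=\min_{p:\,p(i)=j}\sum_{k}\gamma_{ijkp(k)} .$$
GLB is the case $\gamma_{ijkl}=a_{ik}b_{jl}$. The bound of [16, theorem 4.1] for partitions $A=A_1+A_2$, $B=B_1+B_2$ is the case
$$\gamma_{ijkl}=a^{(1)}_{ik}b^{(1)}_{jl}+a_{ki}b_{lj}-a^{(1)}_{ki}b^{(1)}_{lj}. \tag{2.1}$$

The two bounds of [16] have a parameter $\theta\in[0,1]$. For LB1, one takes $A_1=(1-\theta)A$ and $B_1=(1-\theta)B$, and the scalar products making up $\ell_{ij}$ are minimized separately (method M2 of [16]). For LB2, one subtracts from each column $\theta$ times the difference between its mean and the mean of the last column.

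### 2.2. THE BEST REDUCTION

Adams and Johnson [1], following Frieze and Yadegar [11], considered the linear program that minimizes $\sum y_{ijkl}a_{ik}b_{jl}$ over doubly stochastic $x$ and nonnegative $y$ with
$$\sum_l y_{ijkl}=\sum_k y_{ijkl}=x_{ij},\qquad y_{ijkl}=y_{klij}. \tag{2.2}$$
Call its value AJ. For any reduction, the objective equals $\sum y\gamma$, which is at least $\sum x_{ij}\ell_{ij}$ by Birkhoff's theorem. Hence no reduction bound exceeds AJ. Dualizing the symmetry constraint shows that some reduction attains AJ. See [1,14] for the published bounds in this framework, and [19] for computations.

### 2.3. RANDOM PROBLEMS AND OPTIMAL MATCHING

On random problems, all permutations have asymptotically the same value [7,10], here $n^2/4$. Dyer, Frieze and McDiarmid [9] showed that linear relaxations are weak for QAPs with independent cost coefficients. We know of no earlier determination of the order of $\mathrm{AJ}-\mathrm{GLB}$ in either of our models.

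The least total squared length of a matching between two independent uniform samples of size $m$ in the unit square has order $\ln m$ [2]. Caracciolo et al. [8] predicted that its mean is $(1+o(1))\ln m/(2\pi)$, and Ambrosio, Stra and Trevisan [4] proved this. See [5] for other exponents. From [4,8] we take the idea of replacing optimal transport by a smoothed Poisson equation.

The new difficulty is the symmetry constraint in (2.2). Each random point belongs to two rows, and both rows must move it in the same way. This doubles the cost, and it prevents us from assembling a feasible solution from separate matchings.

## 3. Reduction as a matching problem

In the asymmetric model, let $d=2$ and $Q=[0,1]^2$, let $\sigma$ exchange the two coordinates, and put
$$X_{ik}=(a_{ik},a_{ki}),\qquad Z_{jl}=(1-b_{jl},1-b_{lj}).$$
In the symmetric model, let $d=1$ and $Q=[0,1]$, let $\sigma$ be the identity, and put $X_{ik}=a_{ik}$ and $Z_{jl}=1-b_{jl}$.

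In both cases, the $X_{ik}$ with $i<k$ are independent and uniform on $Q$, $X_{ki}=\sigma X_{ik}$, and $Z$ is an independent copy of $X$. Define
$$R=\sum_{i\ne k}\left(a_{ik}-\tfrac12a_{ik}^2+b_{ik}-\tfrac12b_{ik}^2-\tfrac12\right),\qquad ER=\frac{nm}6 .$$
Completing the square and using (2.2), we obtain
$$\mathrm{AJ}=R+\frac1{2d}\min_{x,y}\sum y_{ijkl}\,|X_{ik}-Z_{jl}|^2. \tag{3.1}$$

**LEMMA 3.1**

In both models, $\mathrm{GLB}\ge R$ and $E(\mathrm{GLB}-R)\le n/6$. For $\theta\in[0,1]$, the expectations of $\mathrm{LB1}-R$ and $\mathrm{LB2}-R$ are at most $O(n)$.

*Proof*

Let $a_{i(k)}$ and $z_{j(k)}$ be the order statistics of $(a_{ik})_k$ and $(1-b_{jl})_l$. Completing the square gives
$$\mathrm{GLB}-R=\tfrac12\min_p\sum_i\sum_{k=1}^m\bigl(a_{i(k)}-z_{p(i)(k)}\bigr)^2. \tag{3.2}$$
For the identity permutation, the expected value is $n\sum_k\operatorname{Var}a_{1(k)}=m/6$.

For LB1, each entry of the final assignment problem is at most a fixed convex combination of the GLB entries for $(A,B)$ and $(A^T,B^T)$. So the same estimate applies.

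For LB2, we have $a^{(1)}_{ik}=a_{ik}-\alpha_k$ and $b^{(1)}_{jl}=b_{jl}-\beta_l$, with $E\alpha_k^2,E\beta_l^2=O(1/n)$. Bound $\ell_{ii}$ using the pairing $l=l(i,k)$ chosen by GLB. By (2.1), the total exceeds the corresponding total for GLB by
$$\sum_{i\ne k}(\alpha_k\beta_l-\alpha_kb_{il}-\beta_la_{ik})+\sum_{i\ne k}(\alpha_ib_{ki}+\beta_ia_{ki}-\alpha_i\beta_i).$$
Subtract $1/2$ from every $a$ and $b$ here, which leaves the expression unchanged. Then $\delta_{ik}=a_{ik}+b_{il}$ satisfies $E\sum\delta_{ik}^2=O(n)$. In the first sum, substitute $-b_{il}=a_{ik}-\delta_{ik}$ and $-a_{ik}=b_{il}-\delta_{ik}$.

Each matrix entry is now multiplied by a number depending only on its column. It can therefore be replaced by its column mean, whose mean square is $O(1/n)$. The Cauchy–Schwarz inequality bounds the expectation by $O(n)$. □

We fix some conventions for the remaining proofs. The letters $c,C$ denote positive constants, $n$ is large, and $\tilde O$ hides fixed powers of $\lambda$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$.

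By Bernstein's inequality, a sum of independent centered variables, each bounded by $b$ and of total variance $v$, exceeds $s$ in modulus with probability at most $2\exp(-s^2/(2v+bs))$. In particular, it is $\tilde O(\sqrt v+b)$ w.o.p. When we apply this uniformly over $Q$, the summands have Lipschitz constants polynomial in $n$, so a union bound over a grid suffices.

In sections 4 and 5, we work in the asymmetric model and put
$$\omega=\lambda^{\ln\lambda},\qquad r=\omega/\sqrt m .$$
Thus $\omega$ exceeds every power of $\lambda$, while $\ln\omega=(\ln\lambda)^2$.

Divide $Q$ into equal squares of side $(1+o(1))r/\sqrt\omega$. W.o.p., the number of points of each row in each square is within a factor $1+\tilde O(\omega^{-1/2})$ of its mean. On this event,
$$\frac1m\sum_kG(X_{ik})=\int_QG+\tilde O(\omega^{-1/2})\int_QU \tag{3.3}$$
whenever $|G|\le U$, $|\nabla G|\le U/r$, and $U$ varies by a bounded factor on each square. The function $G$ may depend on the points.

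Finally, for $\nu\in\mathbb Z_{\ge0}^2$, let $e_\nu$ be $\cos(\pi\nu_1t_1)\cos(\pi\nu_2t_2)$ normalized in $L^2(Q)$. The gradients $\nabla e_\nu$ are orthogonal with norms $\pi|\nu|$, and
$$\sum_{0<|\nu|\le N}\frac1{\pi^2|\nu|^2}=\frac{\ln N}{2\pi}+O(1). \tag{3.4}$$

## 4. The new lower bound

### 4.1. DEFINITION AND COMPUTATION

Let
$$\kappa(z,t)=\sum_{\omega\le|\nu|\le1/r}\frac{e_\nu(z)e_\nu(t)}{\pi^2|\nu|^2},\qquad f_i=\frac1m\sum_k\kappa(X_{ik},\cdot),\qquad g_j=\frac1m\sum_l\kappa(Z_{jl},\cdot).$$
Every $\phi$ in the span of these $e_\nu$ satisfies
$$\sum_k\phi(X_{ik})=m\langle\nabla\phi,\nabla f_i\rangle,\qquad \sum_l\phi(Z_{jl})=m\langle\nabla\phi,\nabla g_j\rangle. \tag{4.1}$$
Put $\phi_{ij}=f_i-g_j$, $\alpha_{ik}=\sigma\nabla f_k(X_{ki})$, $\beta_{jl}=\sigma\nabla g_l(Z_{lj})$, and
$$D_{ij}=m\|\nabla\phi_{ij}\|_2^2,$$
$$T_{ij}=\sum_k|\nabla\phi_{ij}(X_{ik})|^2+\sum_k\nabla\phi_{ij}(X_{ik})\cdot\alpha_{ik}-\sum_l\nabla\phi_{ij}(Z_{jl})\cdot\beta_{jl}.$$

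Let $\mu=\lambda^3/\sqrt m$ and $\varepsilon=\lambda^{-6}$. By the derivative inequality for trigonometric polynomials, there is a fixed grid of $O(n)$ points on which each partial derivative of each $f_i$ and $g_j$ attains at least half its maximum modulus. Test whether, on this grid, all first partial derivatives are at most $\mu/4$ and all second ones at most $\varepsilon/4$ in modulus. If the test fails, set $\mathrm{LB3}=R$. Otherwise set
$$\mathrm{LB3}=R+\frac1{1+8\varepsilon}\Bigl(\min_p\sum_i\bigl(D_{ip(i)}-\tfrac12T_{ip(i)}\bigr)-n\Bigr)_+ .$$

**THEOREM 4.1**

For all matrices with zero diagonal and entries in $[0,1]$, we have $\mathrm{LB3}\le\mathrm{AJ}$. The bound can be computed with $O(n^3)$ real operations, counting evaluations of elementary functions as single operations.

*Proof*

By (3.1), we may assume that the test succeeds. Then the gradients of $f_i,g_j$ have norm at most $\mu$ on $Q$, and their Hessians have norm at most $\varepsilon$.

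For a quadruple $(i,j,k,l)$, put $u=X_{ik}-Z_{jl}$ and $F(t)=\phi_{ij}(t)+\phi_{kl}(\sigma t)$. Taylor's formula and $2u\cdot\nabla F\le|u|^2+|\nabla F|^2$ give
$$(1+4\varepsilon)|u|^2\ge2\bigl(F(X_{ik})-F(Z_{jl})\bigr)-|\nabla F(X_{ik})|^2.$$
Sum this with weights $y$ satisfying (2.2). By (4.1), the first term on the right gives $4\sum x_{ij}D_{ij}$.

Expand the square in the second term. It contains $-2$ times the value at $X_{ik}$ of
$$t\mapsto\nabla\phi_{ij}(t)\cdot\sigma\nabla g_l(\sigma t),$$
a function with Lipschitz constant $4\varepsilon\mu$. Evaluating this function at $Z_{jl}$ instead causes an error of at most $8\varepsilon\mu|u|\le4/m+4\varepsilon|u|^2$. After the replacement, the weighted sum of the squares is $2\sum x_{ij}T_{ij}$, by (2.2). Since $\sum y=nm$,
$$(1+8\varepsilon)\sum y|u|^2\ge\sum x_{ij}(4D_{ij}-2T_{ij})-4n.$$
Now (3.1) and Birkhoff's theorem give $\mathrm{LB3}\le\mathrm{AJ}$.

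There are $O(n)$ frequencies, so the coefficients, the test, and all $\alpha_{ik},\beta_{jl},D_{ij}$ take $O(n^3)$ operations. Each $|\nabla g_j|^2$ is a trigonometric polynomial with $O(n)$ terms, found in $O(n^2)$ operations. On expanding $\phi_{ij}=f_i-g_j$, the number $T_{ij}$ becomes a scalar product of two vectors of length $O(n)$, one depending on $i$ and one on $j$. Each vector takes $O(n^2)$ operations. It remains to solve one linear assignment problem. □

### 4.2. VALUE ON RANDOM PROBLEMS

**THEOREM 4.2**

In the asymmetric model, $\mathrm{LB3}-R=(1+o(1))\,n\lambda/(4\pi)$ in probability.

*Proof*

Orthonormality gives $\int|\nabla_t\kappa|^2dz\le C\lambda$ and $\int|\nabla_t^2\kappa|^2dz\le C/r^2$. Also $|\nabla_t\kappa|\le C/r$ and $|\nabla_t^2\kappa|\le C/r^2$. Hence w.o.p. all gradients of $f_i,g_j$ are $\tilde O(m^{-1/2})$, all Hessians are $\tilde O(1/\omega)$, and the test succeeds.

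By (3.3) with $U=\tilde O(1/m)$, the first sum in $T_{ij}$ is $D_{ij}+o(1)$.

For the second sum, condition on $Z$ and on row $i$ of $X$, and write
$$\alpha_{ik}=\frac1m\sum_{k'\ne k}\sigma\nabla_t\kappa(X_{kk'},X_{ki}).$$
The terms with $k'=i$ contribute $\tilde O(m^{-1/2}/r)=o(1)$. The others, grouped by unordered pairs $\{k,k'\}$, form at most $m^2$ independent centered variables, each $\tilde O(1/(m\omega))$. Their sum is $o(1)$ w.o.p. The third sum is treated in the same way. Thus $T_{ij}=D_{ij}+o(1)$ for all $i,j$.

Next, $m\langle\nabla f_i,\nabla g_j\rangle=\sum_lf_i(Z_{jl})$. Given $X$, the terms are independent, centered and $\tilde O(m^{-1/2})$. Since low frequencies were omitted, their total variance is at most $m\|\nabla f_i\|_2^2/\omega^2=\tilde O(\omega^{-2})$. So this sum is also $o(1)$ w.o.p. Consequently, for every $p$,
$$\sum_i\bigl(D_{ip(i)}-\tfrac12T_{ip(i)}\bigr)=\frac m2\sum_i\bigl(\|\nabla f_i\|_2^2+\|\nabla g_i\|_2^2\bigr)+o(n).$$

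Finally, $m\|\nabla f_i\|_2^2=m^{-1}\sum_{k,k'}\kappa(X_{ik},X_{ik'})$. Its mean is $(1+o(1))\lambda/(4\pi)$ by (3.4), and its variance is at most $2\iint\kappa^2+\sup\kappa^2/m=O(1)$. The sum on the right above therefore has standard deviation $O(n)$, and the result follows. □

## 5. No reduction gains more

We now construct an exactly feasible solution of (2.2). Call a family of probability densities $\rho_{ik}$ on $Q$ *balanced* if
$$\rho_{ki}=\rho_{ik}\circ\sigma,\qquad\sum_k\rho_{ik}=m\quad\text{a.e., for every }i.$$
Its *cost* is $\sum_{i\ne k}\int|t-X_{ik}|^2\rho_{ik}(t)\,dt$. The next lemma adapts the independence argument for the bipartite case in [4].

**LEMMA 5.1**

In either model, if a randomized rule produces a balanced family of expected cost $\Phi$, then $E(\mathrm{AJ}-R)\le\Phi/d$.

*Proof*

Apply an independent copy of the rule to $Z$, obtaining $\rho'$. Then $x_{ij}=1/n$ and $y_{ijkl}=(nm)^{-1}\int\rho_{ik}\rho'_{jl}$ satisfy (2.2).

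Expand $|(X_{ik}-t)-(Z_{jl}-t)|^2$ under the integral. The sum in (3.1) becomes the sum of the two costs minus $2(nm)^{-1}\int w\cdot w'$, where $w(t)=\sum\rho_{ik}(t)(X_{ik}-t)$ and $w'$ is an independent copy of $w$. The last integral has expectation $\int|Ew|^2\ge0$. □

We shall achieve $\Phi\le(1+o(1))n\lambda/(2\pi)$ in three steps. The first carries the main cost and balances the rows approximately. The other two make the balance exact at a cost of lower order.

### 5.1. MOVING THE POINTS

Let $\mathcal F:\mathbb R^2\to Q$ fold the plane by reflections in the integer coordinate lines. It is 1-Lipschitz. Let $\Gamma$ be the Green function of the torus $(\mathbb R/2\mathbb Z)^2$, with $\Delta\Gamma=\delta_0-1/4$, and put
$$K(z,t)=\sum_{\pm,\pm}\nabla\Gamma(t_1\pm z_1,\,t_2\pm z_2)=-\sum_{\nu\ne0}\frac{e_\nu(z)\nabla e_\nu(t)}{\pi^2|\nu|^2}.$$
Then $K(\mathcal Fz,t)=K(z,t)$, $K(\sigma z,\sigma t)=\sigma K(z,t)$ and $\int_QK\,dz=0$. For $z$ inside $Q$, the field $K(z,\cdot)$ has divergence $\delta_z-1$ in $Q$ and zero normal component on $\partial Q$.

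Let $\xi$ have a fixed smooth radial density supported in the unit disc. Let $\psi(z,\cdot)$ be the density of $\mathcal F(z+r\xi)$, and let $K_r(z,t)=EK(z+r\xi,t)$. We have $\operatorname{div}_tK_r=\psi-1$, $\psi\le Cr^{-2}$ and $|\nabla_z\psi|\le Cr^{-3}$. The only singularity of $\Gamma$ is $(2\pi)^{-1}\ln|t|$. Hence derivatives of order $a\le2$ in $z,t$ satisfy
$$|\nabla^aK_r(z,t)|\le C\,(r+|t-\mathcal Fz|)^{-1-a},\qquad t\in Q. \tag{5.1}$$

Take an array $Y$ distributed as $X$. Take independent copies $\xi_{ik}$ of $\xi$ for $i<k$, and set $\xi_{ki}=\sigma\xi_{ik}$. Since $\psi$ is symmetric on $Q\times Q$, we may realize $X$ as
$$X_{ik}=\mathcal F(Y_{ik}+r\xi_{ik}).$$
Define
$$V_i=\frac1m\sum_kK_r(Y_{ik},\cdot),\qquad v_{ik}=V_i(Y_{ik})+\sigma V_k(Y_{ki}),$$
$$X'_{ik}=\mathcal F(Y_{ik}+v_{ik}+r\xi_{ik}),\qquad V'_i=\frac1m\sum_kK_r(Y_{ik}+v_{ik},\cdot).$$
Then $X'_{ki}=\sigma X'_{ik}$ and $|X'_{ik}-X_{ik}|\le|v_{ik}|$. Given $Y$, the moved points $X'_{ik}$ with $i<k$ are independent.

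**LEMMA 5.2**

(a) $E|v_{ik}|^2\le(1+o(1))\lambda/(2\pi m)$, and w.o.p. all $v_{ik}$ are $\tilde O(m^{-1/2})=o(r)$.

(b) $E|V_i'(t)|^2\le C/m$ for all $t\in Q$, and w.o.p. $\sup|V'_i|\le\lambda^{0.51}m^{-1/2}$.

*Proof*

(a) Given $Y_{ik}$, the vector $v_{ik}$ is a sum of $2(m-1)$ independent centered terms and two terms of size $O(1/(mr))$. Hence
$$E|v_{ik}|^2\le\frac2m\iint|K_r|^2+o(1/m).$$
Smoothing multiplies the $\nu$th term of $K$ by a factor of modulus at most $\min(1,C/(r|\nu|))$. By (3.4), $\iint|K_r|^2\le\lambda/(4\pi)+O(1)$.

By (5.1) and Bernstein's inequality, w.o.p. $V_i=\tilde O(m^{-1/2})$ and $\nabla V_i=\tilde O(m^{-1/2}/r)$ uniformly. This completes (a).

(b) Taylor's formula gives $V_i'=V_i+S_1+S_2+S_3$, where
$$S_1=\frac1m\sum_k\nabla_zK_r(Y_{ik},t)\,V_i(Y_{ik}),\qquad S_2=\frac1m\sum_k\nabla_zK_r(Y_{ik},t)\,\sigma V_k(Y_{ki}),$$
and $S_3$ is the remainder. By (3.3) applied to $Y$, the average over $k$ of $(r+|t-Y_{ik}|)^{-a}$ is $O(\lambda)$ for $a=2$ and $O(r^{2-a})$ for $a=3,4$. Hence w.o.p. $S_3=\tilde O(1/(mr))=o(m^{-1/2})$.

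For $S_2$, condition on row $i$ of $Y$ and expand $V_k$ as a sum over $k'$. The terms with $k'=i$ give $\tilde O(1/(mr))$. The others, grouped by $\{k,k'\}$, are independent and centered. Each is at most $Cm^{-2}r^{-3}$, and their total variance is at most $C\lambda/(mr)^2$. So $S_2=o(m^{-1/2})$ w.o.p.

By (3.3) with $U=\tilde O(m^{-1/2})(r+|t-z|)^{-2}$, the sum $S_1$ differs by $o(m^{-1/2})$ from
$$\int_Q\nabla_zK_r(z,t)V_i(z)\,dz=-\int_QK_r(z,t)\operatorname{div}V_i(z)\,dz=-\frac1m\sum_kE_\xi K_r(Y_{ik}+r\xi,t).$$
Thus w.o.p., uniformly in $t$,
$$V_i'(t)=\frac1m\sum_kK^\circ(Y_{ik},t)+o(m^{-1/2}),\qquad K^\circ(z,t)=K_r(z,t)-E_\xi K_r(z+r\xi,t). \tag{5.2}$$
The kernel $K^\circ$ has mean zero in $z$, and $|K^\circ|\le Cr(r+|t-z|)^{-2}$. So $\int|K^\circ|^2dz\le C$ and $|K^\circ|\le C/r$. This gives the second moment bound and, by Bernstein's inequality, the uniform bound. The exceptional event is negligible because $|V_i'|\le C/r$ always. □

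### 5.2. BALANCING THE CELLS

Divide $Q$ into square *cells* of side $h$, where
$$L=mh^2=(1+o(1))\lambda^{1.1}.$$
For an oriented side $s$ between two cells, let $\chi_s(z)$ be the flux of $K(z,\cdot)$ through $s$. Put $J_i(s)=\sum_k\chi_s(X'_{ik})$. By the divergence theorem, almost surely every cell $P$ satisfies
$$\#\{k:X'_{ik}\in P\}-L=\sum_{s\text{ leaving }P}J_i(s). \tag{5.3}$$

**LEMMA 5.3**

$EJ_i(s)^2\le CL\ln\omega$, and w.o.p. $|J_i(s)|\le\lambda^{1.07}=o(L)$ for all $i,s$.

*Proof*

The conditional mean $E(J_i(s)\mid Y)$ is $m$ times the flux of $V_i'$ through $s$. By lemma 5.2, it has mean square $O(L)$ and is $O(\lambda^{1.06})$ w.o.p.

Let $\Lambda(z)$ be the distance from $z\in Q$ to $s$. The flux of a point source is proportional to the angle subtended, so $|\chi_s|\le C\min(1,h/\Lambda)$. Also $|\nabla\chi_s|\le Ch/\Lambda^2$.

W.o.p., only $O(mr^2)$ points $Y_{ik}$ of a row lie in any disc of radius $2r$. The conditional densities of the $X'_{ik}$ in that row then sum to at most $Cm$. So the terms with $\Lambda(Y_{ik})\le4r$ have total conditional variance at most
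$$Cm\int_{\Lambda\le6r}\min(1,h/\Lambda)^2\le CL\ln\omega.$$
Each other term varies by at most $Crh/\Lambda(Y_{ik})^2$, so these terms have total conditional variance $O(mr^2h^2r^{-2})=O(L)$.

This proves the first assertion. Bernstein's inequality bounds the conditional probability of a deviation $\lambda^{1.07}/2$ by $2\exp(-c\lambda^{1.04}/\ln\omega)$, which proves the second. □

For a cell $P$, let $G_P$ be the bipartite graph on $n$ row vertices and $n$ column vertices whose edges are the pairs $(i,k)$ with $X'_{ik}\in P$. For cells $P,P'$, possibly equal, form a digraph $\mathcal D(P,P')$ by directing $G_P$ from rows to columns and $G_{P'}$ from columns to rows.

Call a digraph on $2n$ vertices *expanding* if its in-degrees and out-degrees are at most $2L$, and every set $S$ with $|S|\le n$ has at least $L|S|/4$ leaving arcs and at least $L|S|/4$ entering arcs.

**LEMMA 5.4**

W.o.p., every $\mathcal D(P,P')$ is expanding.

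*Proof*

We claim that, with $\eta=0.01$, every $G_P$ has all degrees in $[(1-\eta)L,(1+\eta)L]$ and has at most
$$L|I||I'|/m+\eta L(|I|+|I'|)$$
edges between any row set $I$ and column set $I'$.

For an array distributed as $X$, the claim holds w.o.p. with $\eta/2$ in place of $\eta$. Indeed, each count is a sum of independent variables in $[0,2]$. For sets of total size $a$, the failure probability is at most $2e^{-cLa}$. There are at most $(2n)^a$ such choices, and $L/\lambda\to\infty$.

Given $Y$, couple each $X'_{ik}$, $i<k$, maximally and independently with a point $X''_{ik}$ of density $\psi(Y_{ik},\cdot)$. Set $X''_{ki}=\sigma X''_{ik}$, so that $X''$ is distributed as $X$. The probability that $X'_{ik}\ne X''_{ik}$ and one of them lies in $P$ is at most $Ch^2r^{-3}|v_{ik}|$. It is zero unless $Y_{ik}$ is within $2r$ of $P$.

W.o.p. these probabilities sum to $o(L)$ over any row or column. So w.o.p. the graphs for $X'$ and $X''$ differ by at most $\eta L/2$ edges at each vertex, and the claim follows.

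For $S=I\cup I'$ with $|S|\le n$, the numbers of leaving and entering arcs are therefore at least
$$(1-3\eta)L|S|-L|S|^2/(2m)\ge L|S|/4. \qquad\square$$

We need flows that are small both uniformly and in mean square. The next proof uses the method of Bobkov and Houdré [6] for deriving Poincaré inequalities from expansion.

**LEMMA 5.5**

In an expanding digraph, let $\sum_ub_u=0$ and $|b_u|\le\beta L$. There is a flow $g$ with net outflow $b_u$ at every vertex $u$ such that
$$0\le g\le8\beta,\qquad\sum g^2\le\frac{128}L\sum_ub_u^2.$$

*Proof*

Let $H(t)=\max_{0\le g\le8\beta}(gt-g^2/2)$. By convex duality, the minimum of $\frac12\sum g^2$ over flows with these outflows and $0\le g\le8\beta$, taken as $+\infty$ if there are none, equals
$$\sup_\varphi\Bigl(\sum_ub_u\varphi_u-\sum_{u\to u'}H(\varphi_u-\varphi_{u'})\Bigr).$$
The function $H$ is convex, vanishes for $t\le0$, and satisfies $tH'(t)\le2H(t)$. Hence $H'(a)t\le H(t)+H(a)$.

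Let $f\ge0$ be supported on at most $n$ vertices. Applying expansion to the level sets of $H(f)$ gives
$$\frac L4\sum_uH(f_u)\le\sum_{u\to u'}H'(f_u)(f_u-f_{u'})_+\le\frac1{16}\sum_{u\to u'}\bigl[H(16(f_u-f_{u'}))+H(f_u)\bigr].$$
The degree bound then yields $2L\sum_uH(f_u)\le\sum_{u\to u'}H(16(f_u-f_{u'}))$.

We may assume that $\varphi$ has median zero. Apply the last inequality to $\varphi_+/16$, and to $\varphi_-/16$ in the reversed digraph. Since $H$ is superadditive on $[0,\infty)$,
$$\sum_{u\to u'}H(\varphi_u-\varphi_{u'})\ge2L\sum_uH(|\varphi_u|/16)\ge\sum_u\Bigl(|b_u\varphi_u|-\frac{64b_u^2}L\Bigr).$$
The second step takes $g=8|b_u|/L$ in the definition of $H$. So the supremum is at most $64\sum b_u^2/L$. □

Start with unit mass for each pair $(i,k)$ in the cell containing $X'_{ik}$, which we call its *home* cell. For each vertical side $s$, oriented from $P$ on the left to $P'$ on the right, apply lemma 5.5 to $\mathcal D(P,P')$. Prescribe outflow $J_i(s)$ at row $i$ and inflow $J_k(\sigma s)$ at column $k$. The totals agree, because $J_k(\sigma s)=\sum_i\chi_s(X'_{ik})$.

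If the arc of $(i,k)$ carries flow $g$, move mass $g$ of that pair from its home across $s$. Make the mirror move for $(k,i)$ across the horizontal side $\sigma s$.

The net mass of row $i$ crossing any side $s$ is now $J_i(s)$. By lemma 5.3, each pair loses mass $o(1)$ from its home. By (5.3), w.o.p. we have obtained probability weights $w_{ik}(P)$, supported on the home cell and its neighbors, such that
$$w_{ki}(\sigma P)=w_{ik}(P),\qquad\sum_kw_{ik}(P)=L,\qquad w_{ik}(\text{home})\ge\tfrac12. \tag{5.4}$$

There are $O(nm)$ arcs in all and $O(m/L)$ sides. Lemmas 5.3 and 5.5 give $E\sum g^2\le Cnm\ln\omega/L$. By Cauchy–Schwarz, the expected mass away from home is at most
$$Cnm\sqrt{\ln\omega/L}. \tag{5.5}$$
Among all such weights satisfying (5.4), choose by a fixed rule one with the least mass away from home. Then (5.5) still holds, and $w$ depends only on the home cells.

### 5.3. BALANCING WITHIN THE CELLS

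Spreading each weight uniformly over its cell would cost order $nL$, which is too much. We must work at a finer scale, where some rows have exceptional counts.

The conditional density of $X'_{ik}$ differs from its cell averages by $O(h/r)$ in $L^1$. We can therefore couple $X'_{ik}$ with a point $X^*_{ik}$ in the same cell so that they differ with probability $O(h/r)$ and, given $Y$ and all home cells, the $X^*_{ik}$ with $i<k$ are independent and uniform in their cells. Put $X^*_{ki}=\sigma X^*_{ik}$.

Condition on $Y$ and the home cells. Divide each cell into $q=(1+o(1))\lambda^{0.2}$ equal subsquares, and put $\delta=\lambda^{-0.2}$.

In a cell with $\sigma P=P$, spread each weight uniformly. From every other pair $\{P,\sigma P\}$, choose one cell $P$ and write $w_e=w_e(P)$. The edges of $G_P$ belong to distinct unordered pairs, so their points are independent. For $e\in G_P$ and a subsquare $a$ of $P$, let
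$$\zeta_e(a)=w_e\bigl(\mathbf 1[X^*_e\in a]-1/q\bigr).$$

Call a vertex $u$ *bad* if $|\sum_{e\ni u}\zeta_e(a)|>\delta L/q$ for some $a$. This has probability at most
$$2q\exp(-c\delta^2L/q)\le\exp(-c'\lambda^{0.5}).$$
The neighbors of a vertex have disjoint edge sets, so they are bad independently. The probability that more than $\delta L/q$ of them are bad is at most
$$\bigl(2L\exp(-c'\lambda^{0.5})\bigr)^{\delta L/q}\le\exp(-c\lambda^{1.2}).$$
W.o.p. this occurs at no vertex of any cell.

Reset $\zeta_e=0$ on edges with a bad endpoint. Every vertex sum of $\zeta(a)$ now has modulus at most $2\delta L/q$. Apply lemma 5.5 to $\mathcal D(P,P)$, with these sums as outflows at rows and inflows at columns. The net flows $g_e(a)$ have the same vertex sums as $\zeta(a)$, and $|g_e(a)|\le16\delta/q$.

Since $\sum_a\zeta_e(a)=0$, subtracting from $g_e(a)$ its average over $a$ preserves the vertex sums. We may thus assume that $\sum_ag_e(a)=0$ and $|g_e(a)|\le32\delta/q$. For pairs outside $G_P$, put $\zeta_e=g_e=0$.

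Give pair $e$ the mass
$$\frac{w_e}q+(1-64\delta)\bigl(\zeta_e(a)-g_e(a)\bigr), \tag{5.6}$$
spread uniformly over $a$. This mass is nonnegative, because $\zeta_e(a)\ge-w_e/q$ and $w_e\ge1/2$ on $G_P$. Its sum over $a$ is $w_e$. Its sum over any row or column is $L/q$, which is $m$ times the area of $a$. Using the mirror image in $\sigma P$, we obtain a balanced family.

If any of the events required above fails, use $\rho_{ik}\equiv1$ instead. This adds $o(1)$ to the expected cost.

**THEOREM 5.1**

In the asymmetric model, both $(\mathrm{AJ}-\mathrm{GLB})/(n\ln n)$ and $(\mathrm{LB3}-\mathrm{GLB})/(n\ln n)$ converge in $L^1$ to $1/(4\pi)$.

*Proof*

First measure the cost from the points $X^*_{ik}$. Mass in the subsquare of its own point costs at most $2h^2/q$ per unit. All other mass costs $O(h^2)$ per unit, and it consists of:

- the mass away from home, bounded in (5.5);
- the pairs whose home is a cell with $\sigma P=P$, at most $2nL/h=2nmh$ in number;
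- the pairs with a bad endpoint, an expected fraction $O(\exp(-c'\lambda^{0.5}))$;
- mass $O(\delta)$ from each remaining pair, by (5.6).

The expected total is $O(nmh^2\lambda^{-0.2})=O(n\lambda^{0.9})$. Moreover,
$$E\sum|X^*_{ik}-X'_{ik}|^2=O(nLh/r)=o(n).$$
Lemma 5.2(a) and Minkowski's inequality give $\Phi\le(1+o(1))n\lambda/(2\pi)$. By lemma 5.1,
$$E(\mathrm{AJ}-R)\le(1+o(1))\frac{n\lambda}{4\pi}.$$
We have $\mathrm{AJ}-R\ge\mathrm{LB3}-R\ge0$, and theorem 4.2 gives the matching lower bound in probability. So both differences, divided by $n\lambda$, converge in $L^1$ to $1/(4\pi)$. Lemma 3.1 allows us to replace $R$ by GLB. □

## 6. Symmetric problems

Throughout this section, we work in the symmetric model, so $Q=[0,1]$.

**LEMMA 6.1**

$E(\mathrm{AJ}-R)\le(1/3+o(1))n$.

*Proof*

Use the construction of sections 5.1 and 5.2 on the line, with
$$K(z,t)=\mathbf 1[\mathcal Fz\le t]-t,\qquad r=m^{-1/4},\qquad L=mh=(1+o(1))m^{0.45}.$$
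Now $|K_r|\le1$. Its $z$-derivatives of order $a=1,2$ are $O(r^{-a})$ and vanish for $|t-\mathcal Fz|>r$. Since $\iint K_r^2\le\iint K^2=1/6$, we get $E|v_{ik}|^2\le(1+o(1))/(3m)$. W.o.p., $V_i=\tilde O(m^{-1/2})$ and $\nabla V_i=\tilde O((mr)^{-1/2})$.

In the proof of lemma 5.2(b), only $O(mr)$ indices $k$ now contribute to $S_1,S_2,S_3$. W.o.p. the estimates become the following.

- $S_3=\tilde O(1/(mr))=\tilde O(m^{-3/4})$.
- $S_2=\tilde O(1/(m\sqrt r))=\tilde O(m^{-7/8})$.
- $S_1$ differs from its integral by $\tilde O(m^{-3/4})$. Here we count points in intervals of length about $m^{-1/2}$, which gives relative error $\tilde O(m^{-1/4})$.
- The average of $K^\circ$ in (5.2) is $\tilde O(\sqrt{r/m})=\tilde O(m^{-5/8})$, since $K^\circ$ is bounded and vanishes for $|t-z|>2r$.

The sides $s$ are now points, and $J_i(s)=\sum_kK(X'_{ik},s)$ has conditional mean $mV'_i(s)$ and conditional variance $O(mr)$. Hence $J_i(s)=\tilde O(m^{3/8})=o(L)$ w.o.p. Lemma 5.4 holds with the same proof, the coupling errors having row sums $O(L\max|v_{ik}|/r)=o(L)$.

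At each side, apply lemma 5.5 as before. Move, for both $(i,k)$ and $(k,i)$, the average of the flows on their two arcs. The net mass moved in row $i$ is again $J_i(s)$, so (5.4) holds.

Finally, spread each weight uniformly over its cell. Measured from $X'$, this costs $O(nmh^2)=o(n)$. Thus $\Phi\le(1/3+o(1))n$, and lemma 5.1 applies with $d=1$. □

**LEMMA 6.2**

$E(\mathrm{GLB}-R)=o(n)$.

*Proof*

Let $W_i\in L^2[0,1]$ equal $\sqrt m\,(a_{i(k)}-k/n)$ on the $k$th of $m$ equal intervals, and define $W'_j$ likewise from $Z$. By (3.2),
$$\mathrm{GLB}-R=\tfrac12\min_p\sum_i\|W_i-W'_{p(i)}\|_2^2.$$
The uniform quantile process $W_i$ converges in law to a Brownian bridge [20], and $E\|W_i\|_2^2$ converges to the corresponding moment $1/6$. Hence, for each $\eta>0$, there is a finite subset of $L^2$ whose mean squared distance from $W_i$ is at most $\eta$ for large $n$.

Round all $W_i$ and $W'_j$ to this set. Ties have probability zero for the bridge. Two rows share only one entry, so their processes are asymptotically independent. By Chebyshev's inequality, the proportions rounded to each point converge, with the same limits for $X$ and $Z$. Matching equal rounded points leaves $o(n)$ rows in expectation, so $E(\mathrm{GLB}-R)\le C\eta n+o(n)$. □

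For $\nu\ge1$, let $\phi_\nu(t)=\sqrt2\cos(\pi\nu t)$. Let $A_\nu$ and $B_\nu$ have zero diagonals and off-diagonal entries $\phi_\nu(X_{ik})$ and $\phi_\nu(Z_{jl})$. The use of nonnegative mixed moments in the next proof follows an idea in Pisier [18].

**LEMMA 6.3**

There is a constant $M$ such that, with probability tending to one, every real $n\times n$ matrix $x$ satisfies
$$\sum_{\nu=1}^M\|A_\nu x-xB_\nu\|_F^2\ge n\|x\|_F^2.$$

*Proof*

The left side is at least
$$\sum_\nu\|A_\nu x\|_F^2-2\Bigl\|\sum_\nu A_\nu\otimes B_\nu\Bigr\|\,\|x\|_F^2.$$
We estimate both terms, with constants $C$ independent of $M$. We use the following consequence of [3,12]: a symmetric matrix with zero diagonal, whose entries above the diagonal are independent with a fixed bounded centered law of variance $s^2>0$, has norm at most $3s\sqrt n$ with probability $1-e^{-\Omega(n)}$. This applies to $A_\nu$ with $s=1$ and to $\sum A_\nu$ with $s=\sqrt M$.

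Let $a=2\lceil\lambda\rceil$. For a word $w\in\{1,\dots,M\}^a$, let $A_w$ be the corresponding product. Products of the $\phi_\nu$ have nonnegative integrals, so $E\operatorname{tr}A_w\ge0$. Therefore
$$E\operatorname{tr}\Bigl(\sum A_\nu\otimes B_\nu\Bigr)^a=\sum_w(E\operatorname{tr}A_w)^2\le\max_wE\operatorname{tr}A_w\cdot E\operatorname{tr}\Bigl(\sum A_\nu\Bigr)^a\le n^2(16\sqrt M\,n)^a.$$
By Markov's inequality, $\|\sum A_\nu\otimes B_\nu\|\le C\sqrt M\,n$ with probability tending to one.

Next fix a unit vector $v$, and let $I$ index its $\lceil n/2\rceil$ coordinates of largest modulus. Condition on all entries except those joining $I$ to its complement. The vectors $\tau_i=((A_\nu v)_i)_{\nu\le M}$, $i\notin I$, are then independent.

Write $\phi=(\phi_\nu)_{\nu\le M}$. If $\tau'_i$ is a conditionally independent copy of $\tau_i$, then $\tau_i-\tau_i'=\sum_{k\in I}v_k\eta_k$, where the $\eta_k$ are independent differences of two uniform samples of $\phi$. They are centered, with covariance twice the identity. Also $\operatorname{Var}|\eta_k|^2=O(M)$, since $|\phi(t)|^2=M+\sum_\nu\cos(2\pi\nu t)$. So $|\tau_i-\tau_i'|^2$ has mean at least $M$ and variance $O(M)$. Consequently
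$$\Pr(|\tau_i|^2\le M/8)^2\le\Pr(|\tau_i-\tau'_i|^2\le M/2)\le C/M.$$

If $\sum_\nu|A_\nu v|^2\le Mn/40$, then at least $n/4$ of the $\tau_i$ satisfy $|\tau_i|^2\le M/8$. This has probability at most $2^n(C/M)^{n/8}$. For large $M$, a union bound covers a $1/50$-net of the sphere of size at most $101^n$. The matrix obtained by stacking the $A_\nu$ has norm at most $3\sqrt{Mn}$. Hence, with probability tending to one,
$$\sum_\nu|A_\nu v|^2\ge Mn/200\quad\text{for every unit vector }v.$$
Apply this to the columns of $x$, and choose $M$ with $M/200-2C\sqrt M\ge1$. □

**THEOREM 6.1**

In the symmetric model, there is an absolute constant $c>0$ such that, for large $n$,
$$cn\le E(\mathrm{AJ}-\mathrm{GLB})\le(1/3+o(1))n.$$

*Proof*

The upper bound follows from lemmas 3.1 and 6.1.

For the lower bound, we use residuals of the kind minimized in convex relaxations of graph alignment (see, e.g., [17]). If $(x,y)$ satisfies (2.2), then
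$$(A_\nu x-xB_\nu)_{il}=\sum_{k,j}y_{ijkl}\bigl(\phi_\nu(X_{ik})-\phi_\nu(Z_{jl})\bigr).$$
The weights in this sum total $1-x_{il}\le1$. By Cauchy–Schwarz,
$$\|A_\nu x-xB_\nu\|_F^2\le2\pi^2\nu^2\sum y_{ijkl}(X_{ik}-Z_{jl})^2.$$
A doubly stochastic matrix has $\|x\|_F\ge1$. So lemma 6.3 and (3.1) give $\mathrm{AJ}-R\ge n/(4\pi^2M^3)$ with probability tending to one. Since $\mathrm{AJ}\ge R$ always, lemma 6.2 completes the proof. □

## 7. Concluding remarks

In the asymmetric uniform model, the expected gains of LB1 and LB2 can be improved by a factor of order at least $\ln n$ within the same order of running time. No reduction, however expensive, improves on the leading term of the new gain. The gap between GLB and the optimum is asymptotic to $n^2/12$, so even the best reduction closes only a fraction $(3+o(1))\ln n/(\pi n)$ of it.

These results are asymptotic. The frequency range and tolerances in LB3 were chosen for the proof, and we make no claim about its performance at the sizes tested in [16].

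Several questions remain. We have not determined the constant in the symmetric model. We do not know whether a single partition of the form (2.1) can attain the constant $1/(4\pi)$. The hyperexponential and grid problems of [16] are also outside our theorems.

## References

[1] W.P. Adams and T.A. Johnson, Improved linear programming-based lower bounds for the quadratic assignment problem, in: *Quadratic Assignment and Related Problems*, DIMACS Series 16 (AMS, 1994) pp. 43–75.

[2] M. Ajtai, J. Komlós and G. Tusnády, On optimal matchings, Combinatorica 4(1984)259–264.

[3] N. Alon, M. Krivelevich and V.H. Vu, On the concentration of eigenvalues of random symmetric matrices, Israel J. Math. 131(2002)259–267.

[4] L. Ambrosio, F. Stra and D. Trevisan, A PDE approach to a 2-dimensional matching problem, Probab. Theory Related Fields 173(2019)433–477.

[5] V. Armegioiu, M. Goldman, F. Grotto and D. Trevisan, Exact asymptotics for the 2D Euclidean random matching problem, arXiv:2609.08717 (2026).

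[6] S.G. Bobkov and C. Houdré, Isoperimetric constants for product probability measures, Ann. Probab. 25(1997)184–205.

[7] R.E. Burkard and U. Fincke, The asymptotic probabilistic behaviour of quadratic sum assignment problems, Z. Oper. Res. 27(1983)73–81.

[8] S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro, Scaling hypothesis for the Euclidean bipartite matching problem, Phys. Rev. E 90(2014)012118.

[9] M.E. Dyer, A.M. Frieze and C.J.H. McDiarmid, On linear programs with random costs, Math. Progr. 35(1986)3–16.

[10] J.B.G. Frenk, M. van Houweninge and A.H.G. Rinnooy Kan, Asymptotic properties of the quadratic assignment problem, Math. Oper. Res. 10(1985)100–116.

[11] A.M. Frieze and J. Yadegar, On the quadratic assignment problem, Discr. Appl. Math. 5(1983)89–98.

[12] Z. Füredi and J. Komlós, The eigenvalues of random symmetric matrices, Combinatorica 1(1981)233–241.

[13] P.C. Gilmore, Optimal and suboptimal algorithms for the quadratic assignment problem, J. SIAM 10(1962)305–313.

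[14] S.E. Karisch, E. Çela, J. Clausen and T. Espersen, A dual framework for lower bounds of the quadratic assignment problem based on linearization, Computing 63(1999)351–403.

[15] E.L. Lawler, The quadratic assignment problem, Manag. Sci. 9(1963)586–599.

[16] Y. Li, P.M. Pardalos, K.G. Ramakrishnan and M.G.C. Resende, Lower bounds for the quadratic assignment problem, Ann. Oper. Res. 50(1994)387–410.

[17] L. Massoulié, S.M. Varma, L. Vassaux and I. Waldspurger, Phase transition in convex relaxations for graph alignment, arXiv:2606.15581 (2026).

[18] G. Pisier, Quantum expanders and geometry of operator spaces, J. Eur. Math. Soc. 16(2014)1183–1219.

[19] M.G.C. Resende, K.G. Ramakrishnan and Z. Drezner, Computing lower bounds for the quadratic assignment problem with an interior point algorithm for linear programming, Oper. Res. 43(1995)781–791.

[20] G.R. Shorack and J.A. Wellner, *Empirical Processes with Applications to Statistics* (Wiley, New York, 1986).
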